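# Provably Optimal Mean-Field Training of ℓ¹-Penalized Sigmoid Networks on Every Finite Dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noiseless gradient flow on both layers of a wide tanh or sigmoid network in the mean-field scaling. The loss is the cross-entropy, and the output layer carries an ℓ¹ penalty of arbitrary positive strength. Chizat and Bach showed that this flow is globally optimal if the distribution of its weights converges. We prove optimality without that hypothesis, for every finite dataset and for the usual Gaussian initialization. No genericity, separability or independence is required of the inputs or labels. The objective and the predictions reach their optimal values at a polynomial rate, and finite networks track them uniformly in time as the width grows. We also show that the convergence hypothesis is false whenever the optimal predictor is nonzero. The main step is to prove that the predictions converge although the hidden weights diverge. We do this with a functional transcendence argument and a descent through time scales. The results also hold for the exponential, Poisson and log-cosh losses.

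MSC Class: Primary: 68T07; secondary: 90C26, 03C64, 12H05

## 1 Introduction

The theory of wide sigmoid networks rests on three developments. The first is universal approximation, which shows that one hidden layer is expressive enough [8]. The second is the discovery that the ℓ¹ norm of the output layer controls generalization [2], and that penalizing it gives a convex problem over all possible hidden units [3]. The third is the mean-field description of training [7, 11], in which gradient descent on a wide network becomes a flow of probability measures. In this regime the hidden weights move far from their initial values.

It is natural to ask whether this flow solves the convex problem. Chizat and Bach [7, Theorem 3.5 and Proposition 4.2] gave a conditional answer for ℓ¹-penalized sigmoid networks. Subject to regularity conditions, *if the weight distribution converges* in the Wasserstein distance $W_2$, then its limit is a global minimizer. Convergence remains an assumption in the recent work of Petit, Poon and Peyré [13], who correct and extend the argument for unpenalized models. The difficulty is that a flow can wander indefinitely at a suboptimal level, without staying near any one configuration long enough to escape.

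In this paper we remove the assumption for classification on finite datasets. The inputs, labels, dimension and sample size are arbitrary, and so is the penalty $\lambda>0$.

### 1.1 Contributions and Relevance to Literature

Unconditional guarantees are known when the dynamics or the data are restricted. One may add Langevin noise [10, 11], or use a conic geometry with conditions on the step sizes [6]. For the noiseless flow, Chen, Vanden-Eijnden and Bruna [5] treat shallow networks with fixed output weights and linearly independent inputs, so that the sample size is at most the dimension. We need none of these restrictions.

**Global optimality:** *On every finite dataset, the objective converges to its infimum at a polynomial rate* (Theorem 2). There is no exceptional set of data. This matters in classification, where the labels are discrete and cannot be assumed generic.

**Failure of the convergence hypothesis:** Unless the optimal predictor is zero, the objective has no minimizer and the flow has no $W_2$ accumulation point. Our result therefore cannot be obtained by verifying the hypothesis of [7].

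**Convergence of predictions:** *The predictions converge at infinite width, and also at every finite width from every initialization.* We use Ax's method of differentials [1, 15] to show that units at critical points cannot support a continuum of predictions. Any persistent movement must then occur on shorter and shorter time scales, until it violates a speed limit.

**Finite width:** The predictions of a finite network approach the mean-field predictions uniformly over all time. Glasgow and Bruna [9] obtain quantitative bounds of this kind for the squared loss, assuming sufficiently fast decay of the mean-field loss. Our statement is qualitative, but assumes nothing about the trajectory.

## 2 Definitions and notations

Time is written within round brackets. The letter $C$ denotes a finite constant that may change between occurrences. We write $\operatorname{Sgn}(a)$ for the subdifferential of $|a|$.

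We use **Carathéodory's theorem** in the following form: the mean of an integrable $\mathbb R^m$-valued function is a convex combination of at most $m+1$ of its values.

We use two **o-minimal structures**. The first is $\mathbb R_{\exp}$, the real field with the exponential function [17]. The second is $\mathbb R_{\rm an}^{\mathbb R}$, the real field with restricted analytic functions and all real powers [12]. Both have the following properties [16].

- A definable set is a finite union of locally closed cells. If it is infinite, it contains an injective definable curve. An infinite definable subset of $\mathbb R$ contains an interval.
- Every definable family of nonempty sets has a definable selection.
- Definable functions of one variable are piecewise $C^1$. Their germs at $0^+$ form an ordered field that is closed under differentiation.

In $\mathbb R_{\rm an}^{\mathbb R}$, every nonzero definable germ $h$ is asymptotic to a nonzero multiple of some power $s^q$ [12]. Consequently,

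$$s\,h'(s)/h(s)\to q\qquad(s\downarrow0).\tag{1}$$

Let $\mathbb F$ be the field of germs at $0^+$ definable in $\mathbb R_{\exp}$, and let $\partial$ denote differentiation. The space $\Omega$ of **Kähler differentials** is the $\mathbb F$-vector space generated by symbols $\mathsf d\xi$, $\xi\in\mathbb F$, subject only to $\mathbb R$-linearity and the Leibniz rule. Note that $\mathsf d\xi=0$ implies $\partial\xi=0$. The operator $\mathsf d$ obeys the chain rule for rational functions, but not for the exponential. We need two results of Ax [1], in the form given by Rosenlicht [15, Propositions 2 and 4].

**(D1)** There is an additive map $\mathcal L:\Omega\to\Omega$ with $\mathcal L(\zeta\,\mathsf d\xi)=\partial\zeta\,\mathsf d\xi+\zeta\,\mathsf d(\partial\xi)$.

**(D2)** If $\sum_l\gamma_l\,\mathsf dy_l/y_l=\mathsf d\xi$, with $\gamma_l\in\mathbb R$ and $y_l\in\mathbb F\setminus\{0\}$, then $\mathsf d\xi=0$.

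The second result is usually stated for rationally independent $\gamma_l$. The general case follows by writing the $\gamma_l$ as integer combinations of rationally independent numbers.

## 3 The network architecture and the loss derivatives

Call a function **exp-rational** if it has the form $u\mapsto R(e^{\beta u})$, where $\beta>0$ and $R$ is a real rational function without poles in $(0,\infty)$.

**Assumption 1.** The activation $\sigma$ is bounded and exp-rational, and $\sigma'>0$. Examples are tanh and the logistic sigmoid.

Such an activation has limits $\sigma_-<\sigma_+$ at $\mp\infty$, and both $\sigma'$ and $\sigma''$ vanish at infinity.

**Assumption 2.** The loss is $L(f)=\sum_{i=1}^n\ell_i(f_i)$, where $\ell_i\ge0$, $\ell_i''>0$ and $\ell_i'$ is exp-rational.

The main example is the cross-entropy $\ell_i(u)=\log(1+e^{-y_iu})$ with $y_i=\pm1$. The exponential loss, the Poisson loss (up to an additive constant) and the regression loss $\log\cosh(u-y_i)$ also qualify.

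Let $x_1,\dots,x_n\in\mathbb R^p$ be arbitrary inputs whose last coordinate is $1$, so that every unit has a bias. A unit has an output weight $a\in\mathbb R$ and a hidden weight $w\in\mathbb R^p$. Its feature vector is $\phi(w)=(\sigma(\langle w,x_i\rangle))_{i\le n}$. For a distribution $\mu$ of units and a fixed $\lambda>0$, put

$$f_\mu=\int a\,\phi(w)\,d\mu,\qquad F(\mu)=L(f_\mu)+\lambda\int|a|\,d\mu,\qquad F^*=\inf_\mu F(\mu).$$

A network of width $N$ corresponds to an empirical measure with $N$ atoms.

Let $H(u)=\sigma_+$ for $u>0$ and $H(u)=\sigma_-$ for $u<0$. With the probability density $\pi=\sigma'/(\sigma_+-\sigma_-)$, we have

$$\sigma(z)=\int H(z-u)\,\pi(u)\,du.\tag{2}$$

Thus every $\phi(w)$ is a convex combination of threshold patterns. Conversely, every threshold pattern is a limit of $\phi$ along a ray. Hence $F^*$ is the optimal value of the ℓ¹-penalized convex problem over all linear threshold units.

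Since hidden weights will diverge, we compactify the pre-activations. Let $\mathcal Z$ consist of those $z\in[-\infty,\infty]^n$ for which some $w$ satisfies $z_i=\langle w,x_i\rangle$ at every finite coordinate of $z$. This set is compact, because linear subspaces are closed. For $f\in\mathbb R^n$, define the residual $r(f)=-\nabla L(f)$ and the continuous functions

$$g_f(z)=\sum_i r_i(f)\,\sigma(z_i),\qquad G_f(z)=\sum_i r_i(f)\,\sigma'(z_i)\,x_i\qquad(z\in\mathcal Z).$$

We write $g_f(w)$ and $G_f(w)$ when $z=(\langle w,x_i\rangle)_i$. Then $G_f=\nabla_wg_f$. We call $z$ **critical** for $f$ if $G_f(z)=0$, and we set

$$\operatorname{Val}(f)=\{g_f(z):z\text{ is critical for }f\}\cup\{-\lambda,\lambda\}.$$

## 4 Training dynamics, stability and rate

Each unit starts from a point drawn from $\mu_0$ and follows

$$\dot a\in g_{f(t)}(w)-\lambda\operatorname{Sgn}(a),\qquad \dot w=a\,G_{f(t)}(w),\qquad f(t)=\mathbb E[a(t)\phi(w(t))].\tag{3}$$

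Here $\mathbb E$ averages over the starting point, and $\mu(t)$ denotes the law of $(a(t),w(t))$. This is the Wasserstein gradient flow of [7]. For an empirical $\mu_0$, it is the ordinary subgradient flow of a finite network, with time rescaled by the width. Along each trajectory, at almost every time,

$$\dot a=g_{f(t)}(w)-\lambda\operatorname{sign}(a)\ \text{ if }a\ne0,\qquad \dot a=0\ \text{ if }a=0.\tag{4}$$

**Assumption 3.** $\mathbb E\,e^{K|a(0)|}<\infty$ for every $K$.

### 4.1 The output layer behavior

With a squashing activation, the predictions and the hidden-layer gradient are bounded in terms of the output weights alone; compare [14, Lemmas 1 and 2]. The penalty supplies the required bound on those weights. Put

$$M=F(\mu_0)/\lambda,\qquad D(t)=\mathbb E[\dot a^2+|\dot w|^2],\qquad h(t)=1+\sqrt{\mathbb E\,a(0)^2}+\int_0^t\sqrt{D}.$$

**Lemma 1.** Under Assumptions 1–3, system (3) has a unique global solution, with the following properties.

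(i) $\frac{d}{dt}F(\mu(t))=-D(t)$ almost everywhere, and $\mathbb E|a(t)|\le M$.

(ii) $|f(t)|\le C$, $|\dot a|\le C$, $|\dot w|\le C|a|$, $h(t)^2\le C(1+t)$ and $|\dot f(t)|\le C(1+t)$.

(iii) Let $\mu^N(t)$ and $f^N(t)$ describe the flow started from the first $N$ of a sequence of independent samples from $\mu_0$. Almost surely, $f^N(t)\to f(t)$ and $F(\mu^N(t))\to F(\mu(t))$, uniformly on bounded time intervals.

*Proof.* Replace $r$ by a bounded Lipschitz map that agrees with it on the cube $\{|f_i|\le(M+1)\sup|\sigma|\}$. Prescribe a continuous path $f$ on $[0,T]$. The equations for one unit are then a locally Lipschitz perturbation of a maximal monotone inclusion. They imply $|\dot a|\le C$ and $|\dot w|\le C|a|$, so they have a unique solution on $[0,T]$.

Compare two prescribed paths $f,\tilde f$, using the same starting point. Monotonicity of $\operatorname{Sgn}$ and Grönwall's inequality give

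$$|a-\tilde a|(t)+|a\phi(w)-\tilde a\phi(\tilde w)|(t)\le e^{C_T(1+|a(0)|)}\int_0^t|f-\tilde f|.\tag{5}$$

The prefactor is integrable, so Picard iteration gives a unique solution of the modified system.

By (4), $\lambda\frac d{dt}|a|=g_{f(t)}(w)\dot a-\dot a^2$ almost everywhere. The chain rule now gives the identity in (i) while $f$ is in the cube. It follows that $\mathbb E|a|\le M$, so $f$ never reaches the boundary of the cube and the modification is inactive.

Since $\int_0^\infty D\le F(\mu_0)$, the Cauchy–Schwarz inequality gives $h^2\le C(1+t)$. Also, $1+\sqrt{\mathbb Ea^2}\le h$ and $|\dot f|\le C(1+\mathbb Ea^2)$. This proves (ii).

For (iii), first drive the $N$ sampled units by the mean-field path $f$. By the strong law of large numbers in $C([0,T])$, their averages of $a\phi(w)$ and $|a|$ converge uniformly to the corresponding expectations. Now average (5) over these units with $\tilde f=f^N$, and apply Grönwall's inequality. ∎

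### 4.2 The behavior of the objective

Let $F_\infty=\lim_tF(\mu(t))$ and $E(t)=F(\mu(t))-F_\infty$. We do not yet know that $F_\infty=F^*$. We measure stationarity by

$$\varepsilon(\mu)=\int\Big(\big|a\,g_{f_\mu}(w)-\lambda|a|\big|+|a|\,|G_{f_\mu}(w)|\Big)\,d\mu.$$

By (3) and (4), for almost every $t$,

$$\varepsilon(\mu(t))=\mathbb E\big[|a||\dot a|+|\dot w|\big]\le h(t)\sqrt{D(t)}.\tag{6}$$

The next lemma is an inequality of Bochnak–Łojasiewicz type [4].

**Lemma 2.** There is $K\ge1$ such that $E(t)\le K\varepsilon(\mu(t))$ for all large $t$.

*Proof.* Fix $\mu$. Apply Carathéodory's theorem jointly to $a\phi(w)$, $|a|$ and the integrand of $\varepsilon(\mu)$. All three are positively homogeneous in $a$, so the convex weights can be absorbed into the output weights. We obtain pairs $(c_k,w_k)$, $k\le n+3$, for which the corresponding finite sums have the same $f$, $F$ and $\varepsilon$ as $\mu$.

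Use the variables $c_k$ and $v_k=\exp(w_k)$, taken coordinatewise. On the set $\sum_k|c_k|\le M$, both $F$ and $\varepsilon$ are definable in $\mathbb R_{\rm an}^{\mathbb R}$. Indeed, $e^{\beta\langle w_k,x_i\rangle}$ is a product of real powers of the coordinates of $v_k$, and $L$ is analytic and evaluated on a compact set.

Suppose the lemma fails. Then for every $s>0$ there is a configuration with

$$0<F-F_\infty\le s,\qquad\varepsilon\le s\,(F-F_\infty).$$

Select one definably in $s$. By (1), we have $|sc_k'|\le C|c_k|$ and $|sw_k'|\le C$ for small $s$. Omitting the $c_k$ that vanish identically near $0$, we get

$$\Big|s\frac{dF}{ds}\Big|=\Big|\sum_k\big(\lambda\operatorname{sign}c_k-g_f(w_k)\big)sc_k'-\sum_kc_k\langle G_f(w_k),sw_k'\rangle\Big|\le C\varepsilon\le Cs\,(F-F_\infty).$$

On the other hand, $F-F_\infty$ is a nonzero germ with exponent $q\ge1$. This contradicts (1). ∎

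**Theorem 1.** Under Assumptions 1–3, there is $\alpha>0$ such that $E(t)\le C(1+t)^{-\alpha}$. Further, $\liminf_{t\to\infty}\varepsilon(\mu(t))=0$.

*Proof.* For the first claim we may assume that $E$ stays positive. For large $t$, Lemma 2 and (6) give $E\le Kh\sqrt D$. Since $\dot E=-D$ and $\dot h=\sqrt D$, the product $E^Kh$ is nonincreasing. Thus $h\le CE^{-K}$, and

$$\dot E\le-\frac{E^2}{K^2h^2}\le-\frac{E^{2+2K}}{C}.$$

Integration gives the rate with $\alpha=1/(1+2K)$. The second claim holds because $\varepsilon^2\le C(1+t)D$ and $D$ is integrable. ∎

## 5 Convergence Analysis

Assumptions 1–3 hold throughout this section. Our analysis depends on two facts. We state them now and verify them in Section 5.2.

**Fact 1.** For every $f$, the set $\operatorname{Val}(f)$ is finite.

**Fact 2.** Fix $\bar f\in\mathbb R^n$ and a partition of $\{1,\dots,m\}$ into groups. For each group, prescribe either a real *value* or a real *charge*. Consider all $(c_k,z_k)_{k\le m}\in(\mathbb R\times\mathcal Z)^m$ such that, with

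$$f=\bar f+\sum_kc_k\,\sigma(z_k),$$

the following conditions hold:

(a) every $z_k$ is critical for $f$;

(b) within each group, the numbers $g_f(z_k)$ are equal;

(c) this common number equals the group's value if a value was prescribed, and otherwise the sum of the $c_k$ over the group equals its charge.

Then only finitely many vectors $f$ occur.

### 5.1 The predictions

Suppose, for a contradiction, that $f(t)$ does not converge. Let $\Gamma$ be its compact set of limit points. We first find a part of $\Gamma$ on which critical values cannot split.

For each integer $l\ge1$, let $X_l$ be the set of $f$ for which distinct elements of $\operatorname{Val}(f)$ differ by more than $1/l$. It is definable in $\mathbb R_{\exp}$, and hence a countable union of closed sets. By Fact 1, the $X_l$ cover $\Gamma$. Baire's theorem gives $\Delta>0$ and a closed ball $B$, centered at some $f^\circ\in\Gamma$, such that

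$$\text{distinct elements of }\operatorname{Val}(f)\text{ differ by more than }10\Delta\qquad(f\in\Gamma\cap B).\tag{7}$$

Write $g^\circ=g_{f^\circ}$ and $\operatorname{Val}(f^\circ)=\{v_1,\dots,v_J\}$. Define the disjoint bands

$$\mathcal Z_j=\{z\in\mathcal Z:|g^\circ(z)-v_j|<\Delta\}.$$

Their union has a compact complement on which $G_{f^\circ}$ does not vanish. After shrinking $B$, there is therefore $\kappa>0$ such that every $f\in B$ satisfies

$$\sup_{\mathcal Z}|g_f-g^\circ|\le\Delta,\qquad |G_f|\ge\kappa\ \text{ outside }\bigcup_j\mathcal Z_j.\tag{8}$$

A **crossing** is a sequence of intervals $[s_k,t_k]$ such that $s_k\to\infty$, the path $f$ lies in $B$ on each interval, and $\inf_k|f(t_k)-f(s_k)|>0$. A crossing exists, because $f^\circ$ is a limit point of $f(t)$ but not its limit. The next lemma shortens a crossing whenever the movement is carried by a small set of units.

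**Lemma 3.** Let $[s_k,t_k]$ be a crossing. Let $P_k$ be measurable sets of starting points such that

$$\sup_{t\in[s_k,t_k]}\Big|\mathbb E\Big[\mathbf 1_{P_k^c}\big(a(t)\phi(w(t))-a(s_k)\phi(w(s_k))\big)\Big]\Big|\to0.\tag{9}$$

Then, along a subsequence, there is a crossing $[s_k',t_k']\subset[s_k,t_k]$ with

$$t_k'-s_k'\le C\,\mu_0(P_k)\,E(s_k').$$

*Proof. Step 1: conserved charges.* Choose $C^1$ functions $\psi_j:\mathbb R\to[0,1]$ that equal $1$ on $[v_j-\Delta,v_j+\Delta]$ and vanish outside $(v_j-2\Delta,v_j+2\Delta)$. For each $j$ with $v_j\ne\pm\lambda$, put

$$Q_{jk}(t)=\mathbb E\big[\mathbf 1_{P_k}\,a(t)\,\psi_j(g^\circ(w(t)))\big],\qquad t\in[s_k,t_k].$$

Where $\psi_j(g^\circ(w))\neq0$, (7) and (8) give $|g_{f(t)}(w)\pm\lambda|\ge\Delta$. By (4), either $\dot a=0$ or $|\dot a|\ge\Delta$. In both cases $|\dot a|\le\dot a^2/\Delta$.

Where $\psi_j'(g^\circ(w))\ne0$, the unit lies outside all the bands. There (8) gives $|a|\le|\dot w|/\kappa$, and so $|a||\dot w|\le|\dot w|^2/\kappa$.

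Together these bounds give $|\dot Q_{jk}|\le CD$. Thus $Q_{jk}$ varies by at most $CE(s_k)$ on $[s_k,t_k]$. Pass to a subsequence along which, uniformly on these intervals,

$$Q_{jk}(t)\to Q_j,\qquad\mathbb E[\mathbf 1_{P_k^c}\,a(t)\phi(w(t))]\to\bar f.$$

We may also assume that $f(s_k)$ converges to some $f^-$.

*Step 2: finitely many resting points.* Put

$$e_k(t)=\mathbb E\big[\mathbf 1_{P_k}|a(t)|\,|G_{f(t)}(w(t))|\big].$$

Let $\Sigma$ be the set of limits of $f(u_k)$ along subsequences for which $u_k\in[s_k,t_k]$ and $e_k(u_k)\to0$. We claim that $\Sigma$ is finite.

Take such a limit $f$. It lies in $\Gamma\cap B$. Push the signed measure $\mathbf 1_{P_k}a(u_k)\,d\mu_0$ forward to $\mathcal Z$, using the pre-activations at time $u_k$. The resulting measures have total variation at most $M$. Let $\nu$ be a weak limit point. Since $e_k(u_k)\to0$, we have $\int|G_f|\,d|\nu|=0$. So $\nu$ is supported on critical points of $f$, which lie in the bands by (8). Moreover,

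$$f=\bar f+\int\sigma(z)\,d\nu,\qquad\nu(\mathcal Z_j)=Q_j\quad\text{if }v_j\ne\pm\lambda.$$

At critical points in $\mathcal Z_j$, the values of $g_f$ lie within $3\Delta$ of $v_j$. By (7) they are all equal. If $v_j=\pm\lambda$, they equal $v_j$, because $\pm\lambda\in\operatorname{Val}(f)$.

The integral of $(\sigma(z),1)$ against $\nu$ over one band lies in the linear span of these vectors at the critical points of that band. We can therefore replace $\nu$ on each band by at most $n+1$ signed atoms at critical points, keeping this integral. Now $f$ satisfies the conditions of Fact 2, with one group for each band that has atoms. The group has prescribed value $v_j$ if $v_j=\pm\lambda$, and prescribed charge $Q_j$ otherwise. There are finitely many choices of group sizes, so $\Sigma$ is finite.

*Step 3: a faster crossing.* Choose $0<\rho_1<\rho_2<\inf_k|f(t_k)-f(s_k)|$ such that the shell $\{\rho_1\le|f-f^-|\le\rho_2\}$ misses $\Sigma$. For large $k$, there is a subinterval $[s_k',t_k']$ on which $f$ stays in the shell and travels from its inner boundary to its outer boundary. These subintervals form a crossing.

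By the definition of $\Sigma$ and the compactness of the shell, there is $\eta>0$ such that $e_k\ge\eta$ on $[s_k',t_k']$ for all large $k$. Since $e_k=\mathbb E[\mathbf 1_{P_k}|\dot w|]$, we have $e_k^2\le\mu_0(P_k)D$. Integrating gives

$$\eta^2(t_k'-s_k')\le\mu_0(P_k)E(s_k').\qquad∎$$

**Lemma 4.** The predictions $f(t)$ converge.

*Proof.* Otherwise a crossing exists. We show by induction that, for every integer $m\ge1$, there is a crossing whose lengths $\tau_k=t_k-s_k$ satisfy

$$\tau_k\le C_m\,s_k^{-m\alpha}.\tag{10}$$

For $m=1$, apply Lemma 3 with $P_k$ the set of all units, and use Theorem 1.

Suppose (10) holds for some $m$, so that $\tau_k\to0$. Take

$$P_k=\{|a(s_k)|>1/\tau_k\}.$$

Markov's inequality gives $\mu_0(P_k)\le M\tau_k$. Outside $P_k$, we have $|a(t)|\le1/\tau_k+C\tau_k$ throughout $[s_k,t_k]$. Hence $\mathbb E[\mathbf 1_{P_k^c}a(t)^2]\le C/\tau_k$. The expression in (9) is therefore at most

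$$C\int_{s_k}^{t_k}\mathbb E\big[\mathbf 1_{P_k^c}(|\dot a|+|a||\dot w|)\big]\,dt\le C\tau_k+C\sqrt{E(s_k)}\to0.$$

Lemma 3 gives a new crossing with lengths at most $C\tau_kE(s_k')$. Since $s_k'/s_k\to1$, Theorem 1 yields (10) for $m+1$.

However, $|\dot f|\le C(1+t)$ by Lemma 1. Once $m\alpha>1$, (10) forces $|f(t_k)-f(s_k)|\to0$. This contradicts the definition of a crossing. ∎

### 5.2 Verification of the two facts

*Proof of Fact 1.* Fix which coordinates of $z$ are infinite, and fix their signs. There are finitely many such patterns. On each one, $g_f$ is a smooth definable function of $w$ with gradient $G_f$. By Sard's theorem its critical values contain no interval. Since they form a definable subset of $\mathbb R$, there are finitely many. ∎

For Fact 2, we record the failure of the chain rule in $\Omega$. For $\beta>0$ and $\xi\in\mathbb F$, put

$$\omega_\beta(\xi)=\frac{\mathsf d(e^{\beta\xi})}{\beta e^{\beta\xi}}-\mathsf d\xi.$$

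If $\chi(u)=R(e^{\beta u})$ is exp-rational, then

$$\mathsf d\big(\chi(\xi)\big)=\chi'(\xi)\big(\mathsf d\xi+\omega_\beta(\xi)\big).\tag{11}$$

The following lemma repackages the argument of Ax [1].

**Lemma 5.** We have $\mathcal L\omega_\beta(\xi)=0$. On the $\mathbb F$-span of these forms, there is an $\mathbb F$-linear map $\Pi$ into $\mathbb F$ with $\Pi\,\omega_\beta(\xi)=\partial\xi$.

*Proof.* By (D1), $\mathcal L(\mathsf dy/y)=\mathsf d(\partial y/y)$. Taking $y=e^{\beta\xi}$ proves the first claim.

Let $W$ be the real span of the forms. If $\sum_l\gamma_l\omega_{\beta_l}(\xi_l)=0$ with real $\gamma_l$, then (D2) gives $\mathsf d(\sum_l\gamma_l\xi_l)=0$. Hence $\sum_l\gamma_l\partial\xi_l=0$, and $\Pi$ is well defined as a real-linear map on $W$.

To extend it, it suffices to show that elements of $W$ that are independent over $\mathbb R$ are independent over $\mathbb F$. If not, take a shortest $\mathbb F$-linear relation among them, with one coefficient equal to $1$. Applying $\mathcal L$ differentiates the coefficients and gives a shorter relation, which must be trivial. So all the coefficients are real, a contradiction. ∎

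*Proof of Fact 2.* The admissible configurations form a set definable in $\mathbb R_{\exp}$. Suppose infinitely many $f$ occur. Then this happens for one fixed pattern of infinite coordinates. Choose an injective definable curve of such $f$, and select configurations along it definably. We obtain $f$, $c_k$ and $w_k$ with coordinates in $\mathbb F$, such that $\partial f\ne0$ and $z_{ki}=\langle w_k,x_i\rangle$ at all finite coordinates.

Write $r=r(f)$ and $b_{ki}=c_kr_i\sigma'(z_{ki})$. All sums involving $b_{ki}$ run over finite coordinates only. Condition (a) gives

$$\sum_ib_{ki}\,x_i=0\qquad\text{for every }k.\tag{12}$$

Conditions (b) and (c) give $\sum_kg_f(z_k)\,\mathsf dc_k=\mathsf dT$. Here $T$ is the sum, over the groups with a prescribed value, of that value times the group's total weight. Groups with a prescribed charge contribute nothing.

Let $\omega_{ki}$ be the form in (11) for $\sigma(z_{ki})$, and let $\vartheta_i$ be the one for $\ell_i'(f_i)$. Apply $\mathsf d$ to the formula for $f$ and pair with $r$. By (12), the terms containing $\mathsf dz_{ki}$ cancel, leaving

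$$\sum_ir_i\,\mathsf df_i=\mathsf dT+\sum_{k,i}b_{ki}\,\omega_{ki}.\tag{13}$$

The same calculation with the ordinary derivative gives

$$\sum_ir_i\,\partial f_i=\partial T.\tag{14}$$

Apply $\mathcal L$ to (13), apply $\mathsf d$ to (14), and subtract. Since $\mathcal L\omega_{ki}=0$, the result is

$$\sum_i\big(\partial r_i\,\mathsf df_i-\partial f_i\,\mathsf dr_i\big)=\sum_{k,i}\partial b_{ki}\,\omega_{ki}.$$

Now $\partial r_i=-\ell_i''(f_i)\partial f_i$, while (11) gives $\mathsf dr_i=-\ell_i''(f_i)(\mathsf df_i+\vartheta_i)$. Therefore

$$\sum_i\ell_i''(f_i)\,\partial f_i\,\vartheta_i=\sum_{k,i}\partial b_{ki}\,\omega_{ki}.$$

Finally, apply $\Pi$ and use (12) once more:

$$\sum_i\ell_i''(f_i)(\partial f_i)^2=\sum_{k,i}\partial b_{ki}\,\partial z_{ki}=\sum_k\Big\langle\partial\Big(\sum_ib_{ki}x_i\Big),\partial w_k\Big\rangle=0.$$

Since $\ell_i''>0$, we get $\partial f=0$, a contradiction. ∎

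### 5.3 Optimality

So far $\mu_0$ could have been any finite network. We now require that the initial hidden weights cover the space.

**Assumption 4.** There is $A<\infty$ such that $\mu_0([-A,A]\times O)>0$ for every nonempty open set $O\subset\mathbb R^p$.

Assumptions 3 and 4 hold for Gaussian hidden weights of any positive variance, with independent Gaussian, bounded or zero output weights.

Let $f^*=\lim_tf(t)$, and write $r^*,g^*,G^*$ for the associated quantities. The next lemma adapts the escape-region argument of [7, 13]. Fact 1 and formula (2) take the place of their regularity conditions at infinity.

**Lemma 6.** Under Assumption 4, $\sup_w|g^*(w)|\le\lambda$.

*Proof.* Suppose that $g^*(w)>\lambda$ somewhere. The case $g^*(w)<-\lambda$ is handled by reversing the signs of $a$ and $r$. By (2), shifting the bias of $w$ gives a vector $\hat w$ with $\langle\hat w,x_i\rangle\ne0$ for all $i$, and

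$$b:=\sum_ir_i^*H(\langle\hat w,x_i\rangle)>\lambda.$$

Choose $v\in(\lambda,b)\setminus\operatorname{Val}(f^*)$, and put $\gamma=(v-\lambda)/2$. By compactness of $\mathcal Z$, the norm $|G^*|$ is bounded away from zero on $\{g^*=v\}$. By Lemma 4, there is $T_1$ such that for all $t\ge T_1$,

$$\sup|g_{f(t)}-g^*|\le\gamma,\qquad\langle G^*,G_{f(t)}\rangle>0\ \text{ on }\{g^*=v\}.\tag{15}$$

In particular, after time $T_1$ we have $\dot a\ge\gamma$ whenever $g^*(w)\ge v$.

Let $C_0$ bound $|\dot a|$, and set $T_2=T_1+(A+C_0T_1+1)/\gamma$. By Lemma 1, the hidden weight of a unit with $|a(0)|\le A$ moves at most some distance $C_1$ during $[0,T_2]$, wherever it starts. As $R\to\infty$, $g^*$ tends to $b$ uniformly on the ball of radius $C_1+1$ about $R\hat w$. Fix $R$ so that $g^*>v$ on this ball.

Consider the units with $|a(0)|\le A$ and $|w(0)-R\hat w|<1$. They have positive mass. They satisfy $g^*(w)>v$ up to time $T_2$, so $a(T_2)\ge1$. At a first later time with $g^*(w)=v$, we would still have $a>0$, and (15) would give

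$$\frac d{dt}g^*(w)=a\,\langle G^*(w),G_{f(t)}(w)\rangle>0.$$

This is impossible at a first hitting time from above. Thus $a(t)\ge\gamma(t-T_2)$ for all these units and all $t\ge T_2$, contradicting $\mathbb E|a(t)|\le M$. ∎

We collect the conclusions in our main theorem.

**Theorem 2.** Let $\lambda>0$, and let the finite dataset be arbitrary. Under Assumptions 1–3, the predictions $f(t)$ converge to a limit $f^*$. If Assumption 4 also holds, then the following are true.

(i) The flow is globally optimal. For some $C,\alpha>0$,

$$F(\mu(t))-F^*\le C(1+t)^{-\alpha},\qquad|f(t)-f^*|^2\le C(1+t)^{-\alpha}.$$

Every minimizing sequence of $F$ has predictions converging to $f^*$.

(ii) For networks of width $N$ initialized by independent samples from $\mu_0$, almost surely,

$$\lim_{N\to\infty}\lim_{t\to\infty}F(\mu^N(t))=F^*,\qquad\lim_{N\to\infty}\sup_{t\ge0}|f^N(t)-f(t)|=0.$$

(iii) If $f^*\ne0$, then $F$ has no minimizer and $\mu(t)$ has no $W_2$ accumulation point as $t\to\infty$. This case occurs whenever $\lambda<\sup_w|\langle\nabla L(0),\phi(w)\rangle|$.

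*Proof.* Convergence of the predictions is Lemma 4. For every $\mu$ with $\int|a|\,d\mu<\infty$, we have the identity

$$\begin{aligned}F(\mu)-L(f^*)-\langle r^*,f^*\rangle={}&\big[L(f_\mu)-L(f^*)+\langle r^*,f_\mu-f^*\rangle\big]\\&+\int\big(\lambda|a|-a\,g^*(w)\big)\,d\mu.\end{aligned}\tag{16}$$

The bracket is nonnegative by convexity, and the integral is nonnegative by Lemma 6. Hence $F^*\ge L(f^*)+\langle r^*,f^*\rangle$.

By Theorem 1, there are times $t_k\to\infty$ with $\varepsilon(\mu(t_k))\to0$. Along them both terms on the right of (16) tend to zero, since $f(t_k)\to f^*$ and $\mathbb E|a|\le M$. Thus

$$F_\infty=F^*=L(f^*)+\langle r^*,f^*\rangle.$$

On a sublevel set of $F$ the predictions are bounded, and $L$ is strongly convex on bounded sets. So (16) gives

$$|f_\mu-f^*|^2\le C\,(F(\mu)-F^*)\tag{17}$$

on each sublevel set. Together with Theorem 1, this proves (i).

For (ii), fix $T$. Lemma 1(iii) controls the interval $[0,T]$. For $t\ge T$, monotonicity gives $F^*\le F(\mu^N(t))\le F(\mu^N(T))$, and the last quantity converges to $F(\mu(T))$. Apply (17) to both flows, let $N\to\infty$, and then let $T\to\infty$.

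For (iii), we show that $|g^*(w)|<\lambda$ at every finite $w$. By (2), $g^*(w)$ is the $\pi$-average over $u$ of

$$\sum_ir_i^*H(\langle w,x_i\rangle-u).$$

For all but finitely many $u$, this sum is a limit of $g^*$ along a ray, so it lies in $[-\lambda,\lambda]$. If $g^*(w)=\pm\lambda$, the sum must take that value for almost every $u$, because $\pi>0$. Letting $u$ tend to either infinity gives

$$\sigma_+\sum_ir_i^*=\sigma_-\sum_ir_i^*=\pm\lambda.$$

This is impossible, since $\sigma_+\ne\sigma_-$ and $\lambda>0$.

By (16), a minimizer must therefore have $a=0$ almost everywhere. By (17), it must also have $f_\mu=f^*$. So none exists when $f^*\ne0$. Since $F$ is continuous in $W_2$, an accumulation point of the flow would be a minimizer. The last assertion of (iii) follows from Lemma 6. ∎

## 6 Conclusions

We showed that noiseless mean-field training of an ℓ¹-penalized tanh or sigmoid network solves the convex problem over all threshold units, on every finite classification dataset. The weight distribution does not converge when the optimal predictor is nonzero. The predictions do converge, and this suffices for optimality.

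The analysis has three limitations. It uses $\lambda>0$ to bound the total output weight, so it does not cover the unpenalized flow. It uses the exponential in the loss derivative and the finiteness of the dataset, so it does not cover the squared loss or population risks. Finally, the exponent $\alpha$ and the width needed for a given accuracy depend on the problem and are not explicit.
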